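\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Group-bounds with unknown noise level: logarithmic rates for Gaussian designs in proportional dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meinshausen's group-bound gives confidence statements about the Basis Pursuit coefficients of a regression mean, under Gaussian noise of unknown level, without assuming sparsity or any design condition. We ask how short intervals with this guarantee can be. For Gaussian designs with well-conditioned covariance and $p/n$ in a compact subset of $(1,\infty)$, the answer is logarithmic. We construct a confidence set that is valid for every design. On these Gaussian designs it confines the coefficients of every group of at most $s$ variables to a ball of radius $O(\sigma\{\log(n/s)\}^{-1/20})$ whenever the truth is $s$-sparse. Here $s$ is a tuning parameter below a small multiple of $n$. Conversely, at any fixed truth with at most $n/(\log n)^{30}$ non-zero coefficients, no valid test asymptotically detects a change of size $\sigma(\log n)^{-7}$ in one coefficient, or in a fixed group of at most that many. The two exponents do not match, and we do not give an efficient algorithm.
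\end{abstract}

\section{Introduction}

Confidence intervals in high-dimensional regression usually owe their coverage to sparsity and to conditions on the design that cannot be checked. \citet{M15} removed both requirements by changing the target of inference. This paper determines, up to the exponent of a logarithm, what that guarantee costs on standard designs with $p$ proportional to $n$.

Let $X\in\R^{n\times p}$ with $p>n$, and write $\PP_{\beta,\sigma}$ for the law of
\[ Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n). \]
Call $\beta$ \emph{minimal} if it solves the Basis Pursuit problem \citep{CDS98} for its own mean, that is, if $\|\beta\|_1\le\|\beta'\|_1$ whenever $X\beta'=X\beta$. The target $\beta^*$ is a minimal vector with $X\beta^*=\E Y$. If $X$ has rank $n$, one exists for every mean. A confidence set is \emph{valid} if it covers $\beta$ with $\PP_{\beta,\sigma}$-probability at least $1-\alpha$ for every minimal $\beta$ and every $\sigma>0$. Valid intervals and tests are defined in the same way. The design is held fixed in these definitions, even if it was drawn at random. We write $\|\cdot\|$ for the Euclidean or operator norm and $g$ for a standard Gaussian vector in $\R^n$.

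It is not clear that valid intervals can shrink at all. Half of the noise variance can be moved into a random mean without changing the law of $Y$. The mean can therefore be located only to within a distance of order $\sigma\sqrt n$, and this is how far it moves when one coefficient changes by $\sigma$. The accuracy bound of order $n^{-1/2}$ in \citet{M15} does not settle the question. It concerns data projected to a fixed number of dimensions. Coverage then requires the projection to preserve the Basis Pursuit solution, which is a restriction on the mean.

De-biased Lasso intervals \citep{ZZ14,GBRD14,JM14} have length of order $n^{-1/2}$. \citet{BG15} apply them to the Basis Pursuit target of a misspecified fixed-design model, but obtain coverage under sparsity-type conditions. The computable risk bounds of \citet{JN26} also concern sparse signals. Among lower bounds, that of \citet{CG17} for one coefficient is $n^{-1/2}+k\log(p)/n$, when coverage is required at sparsity $k\le p^\gamma$ with $\gamma<1/2$. For $p$ proportional to $n$ this is just the parametric order. \citet{NG13} study confidence balls for the whole vector, and \citet{BFZ22} study dense coefficients with errors averaged over a random design. These results leave open every rate between $n^{-1/2}$ and a constant.

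We show the following.
\begin{enumerate}
\item[(a)] There is a confidence set that is valid for every design. It gives two-sided intervals simultaneously for all groups of variables (Theorem~\ref{th:cover}).
\item[(b)] If $p/n$ is bounded, the design satisfies three regularity conditions and the truth is $s$-sparse, then for groups of size at most $s$ these intervals shrink whenever $s/n\to0$ (Theorem~\ref{th:upper}). The conditions hold for well-conditioned Gaussian designs with $p/n$ also bounded away from one.
\item[(c)] On the same Gaussian designs no valid method has a polynomial rate. This holds at each fixed truth with at most $n/(\log n)^{30}$ non-zero coefficients, even if there is a single active variable and all variables are independent (Theorem~\ref{th:lower}).
\end{enumerate}

Logarithmic rates, derived by polynomial approximation and moment matching, are known for non-smooth functionals \citep{LNS99,CL11}. They also arise in estimating an empirical null \citep{KG24}. Those problems separate across coordinates, and Basis Pursuit does not. For (b) we deconvolve approximate primal and dual solutions of the linear program. For (c) we match moments separately inside each of the exponentially many cones on which its solution is linear.

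Section~\ref{sec:ci} gives the construction and Section~\ref{sec:acc} the bounds on accuracy. Section~\ref{sec:disc} discusses what remains open. The longer proofs are in the Appendix.

\section{Confidence intervals for groups of variables}\label{sec:ci}

Fix an integer $1\le s\le n/3$ and a finite family $\mathcal V$ of Lipschitz functions on $\R^n$ that includes the Euclidean norm. Both affect only the size of the confidence set. Put
\[ r=\sqrt{2s}+\sqrt{2\log(2N/\alpha)},\qquad N=\binom p{2s}+|\mathcal V| . \]
Given a candidate pair $(\beta,\sigma)$, let $\gamma$ minimise $\|X\beta-X\gamma\|$ among vectors with at most $s$ non-zero entries, with ties broken by a fixed rule. Define
\begin{equation}\label{eq:resid}
\varsigma^2=\sigma^2+\frac{\|X\beta-X\gamma\|^2}{n},\qquad
v=\frac{X\beta-X\gamma}{\varsigma},\qquad \kappa_0=\frac\sigma\varsigma,\qquad
\tilde Y=\frac{Y-X\gamma}{\varsigma}.
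\end{equation}
Thus $\|v\|^2=n(1-\kappa_0^2)$. Let $P_T$ be the orthogonal projection on the span of the columns in $T$. The pair is \emph{accepted} if
\begin{align}
\|P_T(Y-X\beta)\|&\le\sigma r &&\text{for all $T$ with $|T|=2s$},\label{eq:check1}\\
|V(\tilde Y)-\E V(v+\kappa_0g)|&\le r\Lip(V)&&\text{for all $V\in\mathcal V$}.\label{eq:check2}
\end{align}
Let $\mathcal C$ be the set of minimal $\beta$ that are accepted together with some $\sigma>0$.

\begin{theorem}\label{th:cover}
For every design, every minimal $\beta$ and every $\sigma>0$, the pair $(\beta,\sigma)$ is accepted with $\PP_{\beta,\sigma}$-probability at least $1-\alpha$. Hence $\mathcal C$ is valid.
\end{theorem}

\begin{proof}
Under $\PP_{\beta,\sigma}$, the vector $\tilde Y$ has the law of $v+\kappa_0g$ with $\kappa_0\le1$, and $\E\|P_T\varepsilon\|\le\sigma\sqrt{2s}$. By Gaussian concentration, each of the $N$ checks fails with probability at most $\alpha/N$.
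\end{proof}

The infimum and supremum of any norm of $\beta_G$ over $\mathcal C$ give an interval for a group $G\subseteq\{1,\dots,p\}$. Coverage holds for all groups at once. If the hypothesis $\beta^*_G=0$ is rejected, so is the corresponding hypothesis for every larger group. It remains to choose $\mathcal V$.

\subsection{A polynomial certificate}\label{sec:cert}

Let $W=X/\sqrt n$. For a group $G$, let $Z=W_{-G}$ consist of the columns outside $G$, and put
\[ f_G(y)=\min\{\|\beta\|_1: Z\beta=y\},\qquad F_G(y)=\E f_G(y+g). \]
If $\delta$ is a Basis Pursuit solution of $W\delta=v$, then $f_G(v-W_G\delta_G)\le f_G(v)$. We can therefore exclude large values of $\delta_G$ by showing that $f_G(v+u)>f_G(v)$ for every large shift $u=W_Ga$. On regular designs this holds when $v$ is Gaussian. All we know, however, is that $v$ looks Gaussian \emph{after} noise has been added. We need a lower bound for $f_G(v+u)-f_G(v)$ that can be estimated through the noise.

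Fix $G$ and $u=W_Ga$, and set $\zeta=\{\log(n/s)\}^{-1/10}$. Let $m=(x,w,z,\bar z,d,\bar d)$, where $x,w\in\R^n$ and the other four vectors are indexed by the columns of $Z$. With $\circ$ the entrywise product, define the quartic polynomial
\begin{gather*}
Q(m)=\langle w,x+u\rangle-\tfrac12\big(\|d\|^2+\|\bar d\|^2\big)-\zeta^{-1}\big(\|R_1\|^2+\|R_2\|^2+\|R_3\|^2\big),\\
R_1=Z(d\circ\bar d)-x,\qquad R_2=Z^Tw-z,\qquad R_3=z\circ z+\bar z\circ\bar z-\mathbf 1 .
\end{gather*}
Here $w$ acts as a dual solution at $x+u$, and $d\circ\bar d$ as a primal solution at $x$ in the product form used by \citet{H17}. Under the assumptions of Section~\ref{sec:acc}, weak duality will show that $Q(m)$ is at most $f_G(x+u)-f_G(x)$, up to a small error, whatever the last five arguments are.

Nearly optimal arguments come from the elastic net \citep{ZH05}:
\begin{gather*}
\hat\beta(y)=\operatorname*{argmin}_\beta\Big\{\|\beta\|_1+\frac\zeta2\|\beta\|^2+\frac1{2\zeta}\|y-Z\beta\|^2\Big\},\\
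\hat w(y)=\{y-Z\hat\beta(y)\}/\zeta,\qquad \hat z(y)=Z^T\hat w(y)-\zeta\hat\beta(y).
\end{gather*}
These maps are Lipschitz, and $\hat z(y)$ is a subgradient of the $\ell_1$-norm at $\hat\beta(y)$. Define $h(v)=(w,z,\bar z,d,\bar d)$, with entrywise operations, by
\[ w=\hat w(v+u),\quad z=\hat z(v+u),\quad \bar z=\sqrt{1+\zeta-z^2},\quad d=\sqrt{|\hat\beta(v)|+\zeta},\quad \bar d=\hat\beta(v)/d . \]

\subsection{Removing the noise}\label{sec:noise}

Fix a noise level $\kappa\ge0$ with $\kappa^2\le1-\zeta^2$. Put $\tau=\sqrt{1-\kappa^2}$ and $\omega=\sqrt{\tau^2+4\kappa^2}\in[1,2]$. We estimate $h$ by adding further noise and extrapolating backwards, in the spirit of \citet{CS94}. Let
\[ (U_\rho\varphi)(y)=\E\varphi\big(\rho y+\sqrt{1-\rho^2}\,g\big),\qquad \psi(t)=\tanh\big(\tfrac23\operatorname{artanh}t\big). \]
Take $D=\lceil\zeta^{-8}\rceil$ nodes $t_i=i\zeta/(2D)$, $0\le i<D$. Let $\lambda_i$ be their Lagrange interpolation weights for the point $t_*=1-\zeta^{15/2}$. With $h_\tau(y)=h(\tau y)$, define
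\[ \Psi(y)=\sum_i\lambda_i\,\big(U_{\omega\psi(t_i)/\tau}\,h_\tau\big)(y/\omega). \]
The subscripts lie in $[0,1]$ because $\psi(t_i)\le t_i\le\zeta/2$. Now form a vector $\Phi(y)$ of the same shape as $m$. Its $x$-block is the projection of $y$ on the centred ball of radius $10\sqrt n$. Its other coordinates are the $\Psi_j(y)$, each clipped to lie within $B=\exp(\zeta^{-9})$ of $\E h_j(\tau g)$.

To pass the expectation through $Q$, we use its polar form
\begin{equation}\label{eq:polar}
\mathcal Q(m_1,\dots,m_4)=\frac1{24}\sum_{\emptyset\ne I\subseteq\{1,2,3,4\}}(-1)^{|I|}\,|I|^4\,Q\Big(\frac1{|I|}\sum_{l\in I}m_l\Big).
\end{equation}
It is affine in each argument and equals $Q$ on the diagonal. Let $g_1,\dots,g_4$ be independent copies of $g$ with average $\bar g$, and set
\[ V_{G,a,\kappa}(y)=\E\,\mathcal Q\big(\Phi(y_1),\dots,\Phi(y_4)\big),\qquad y_l=y+2\kappa(g_l-\bar g). \]
Since $\Phi$ is bounded and Lipschitz, this function is Lipschitz for every design. If $y\sim N(v,\kappa^2I)$, the $y_l$ are independent $N(v,4\kappa^2I)$ vectors; this is the usual device for splitting a Gaussian observation. Therefore
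\begin{equation}\label{eq:unbiased}
\E V_{G,a,\kappa}(v+\kappa g)=Q(m(v)),\qquad\text{where } m(v)=\E\Phi(v+2\kappa g).
\end{equation}

\subsection{Summary of the procedure}\label{sec:summary}
\begin{enumerate}
\item Choose $s$. For each $G$ with $|G|=s$, choose a $\zeta\sqrt n$-net of $\{a\in\R^G:\|a\|\le\sqrt n\}$ with at most $(3/\zeta)^s$ points.
\item Let $\mathcal V$ consist of the Euclidean norm and all $V_{G,a,\kappa}$ with $|G|=s$, with $a$ in the net, and with $\kappa$ an integer multiple of $s/n$ in $[0,\sqrt{1-\zeta^2}]$.
\item Return the minimal vectors that pass (\ref{eq:check1}) and (\ref{eq:check2}) for some $\sigma$.
\end{enumerate}

\section{Estimation accuracy}\label{sec:acc}

\subsection{Assumptions}

The following conditions, with a constant $K\ge1$, are used only to bound the size of $\mathcal C$.
\begin{enumerate}
\item[(A~I)] We have $p\le Kn$ and $\|W\|\le K$. Also $\|W_{-G}^Tw\|\ge\|w\|/K$ for all $w\in\R^n$ and all $|G|\le s$.
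\item[(A~II)] For all $\delta\in\R^p$, $\|\delta\|\le K(\|W\delta\|+\|\delta\|_1/\sqrt n)$.
\item[(A~III)] For all $|G|=s$ and $\|a\|\le\sqrt n$, $F_G(W_Ga)-F_G(0)\ge\|a\|^2/K-\zeta n$.
\end{enumerate}
Condition (A~II) is of restricted eigenvalue type. Condition (A~III) says that adding a signal from $G$ to pure noise makes it more expensive to represent by the other variables.

\begin{definition}
A sequence of designs is \emph{proportional Gaussian} if, for a constant $K$, the rows of $X$ are independent $N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $(1+1/K)n\le p\le Kn$.
\end{definition}

\begin{proposition}\label{prop:gauss}
For a proportional Gaussian design there are $c_0,K'>0$, depending only on $K$, with the following property. For any sequence $1\le s\le c_0n$, conditions (A~I)--(A~III) hold with constant $K'$ with probability tending to one.
\end{proposition}

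\subsection{Valid intervals can shrink}

\begin{theorem}\label{th:upper}
There are $c_0,C>0$, depending only on $K$, with the following property. Assume (A~I)--(A~III), $1\le s\le c_0n$ and $\alpha\ge(s/n)^s$. Let $\beta^*$ have at most $s$ non-zero entries. Then $\beta^*$ is minimal. With $\PP_{\beta^*,\sigma}$-probability at least $1-\alpha$, the set $\mathcal C$ of Section~\ref{sec:summary} contains $\beta^*$ and satisfies
\[ \sup_{\beta\in\mathcal C}\ \max_{|G|\le s}\ \|\beta_G-\beta^*_G\|\ \le\ \frac{C\sigma}{\{\log(n/s)\}^{1/20}} . \]
\end{theorem}

The bound tends to zero whenever $s=o(n)$. This range cannot be enlarged, since estimating $s$ coefficients incurs a Euclidean error of order $\sigma\sqrt{s/n}$ even when the support is known. If the truth is not $s$-sparse, the bound may fail but coverage does not.

\subsection{They cannot shrink polynomially}

\begin{theorem}\label{th:lower}
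Consider a proportional Gaussian design. Let $\beta^*$, $\sigma$, a group $G$ and $b\in\R^G$ be non-random, possibly depending on $n$. Assume that $G$ and the support of $\beta^*$ each have at most $n/(\log n)^{30}$ elements, and that
\[ \|b-\beta^*_G\|\le\sigma(\log n)^{-7}. \]
Then there is a sequence $\epsilon_n\to0$ such that the following holds with probability tending to one over $X$. There is a distribution $\pi$ on vectors $\beta$ with $\beta_G=b$, each the unique Basis Pursuit solution for its own mean, such that
\[ \sup_A\Big|\int\PP_{\beta,\sigma/\sqrt2}(A)\,\pi(d\beta)-\PP_{\beta^*,\sigma}(A)\Big|\le\epsilon_n . \]
In particular, every valid level-$\alpha$ test of the hypothesis that the coefficients in $G$ equal $b$ has power at most $\alpha+\epsilon_n$ at $(\beta^*,\sigma)$.
\end{theorem}

Taking $b=0$ shows that a group effect of size $\sigma(\log n)^{-7}$ cannot be detected. Rough knowledge of the noise level does not help. For $0<t\le1$, apply the theorem at noise level $t\sigma$ and add independent noise of variance $(1-t^2)\sigma^2$ to both laws. A change of size $t\sigma(\log n)^{-7}$ is then undetectable even if the variance is known to lie in $[(1-t^2/2)\sigma^2,\sigma^2]$.

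\begin{corollary}
Consider a proportional Gaussian design and fix $\alpha\in(0,1/2)$ and $\epsilon\in(0,1)$. Let $j$ and $\beta^*$ be non-random, with at most $n^{1-\epsilon}$ non-zero entries in $\beta^*$. With probability tending to one over $X$, the following hold under $\PP_{\beta^*,\sigma}$.
\begin{enumerate}
\item[(i)] The interval for $\beta^*_j$ obtained with $s=\lfloor n^{1-\epsilon}\rfloor$ has length at most $C\sigma(\epsilon\log n)^{-1/20}$ with probability at least $1-\alpha$.
\item[(ii)] Every valid interval for $\beta^*_j$ has length at least $\sigma(\log n)^{-7}$ with probability at least $1-2\alpha-o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Proposition~\ref{prop:gauss} and Theorem~\ref{th:upper}. A valid interval contains $\beta^*_j$ with probability at least $1-\alpha$. By Theorem~\ref{th:lower}, it contains $\beta^*_j+\sigma(\log n)^{-7}$ with probability at least $1-\alpha-o(1)$.
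\end{proof}

\section{Discussion}\label{sec:disc}

If $p/n$ stays below a constant smaller than one, the classical $t$-interval is valid and has length of order $\sigma n^{-1/2}$ on well-conditioned Gaussian designs. If $p/n$ stays in a compact subset of $(1,\infty)$, the best length at a sparse truth lies between two negative powers of $\log n$. Consistency survives, although the noise level cannot be estimated consistently over this model. Any method with a polynomial rate must give up part of the guarantee, for example by restricting the mean, using outside knowledge of $\sigma$, or averaging over the design.

We have not optimised the exponents $1/20$ and $7$, and the correct one is open. The set $\mathcal C$ establishes what is statistically possible; it is not a practical algorithm. Both proofs use Gaussian noise and bounded $p/n$. Finally, (A~II) excludes nearly identical variables within a group, which the group effect compatibility condition of \citet{M15} allows.

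\section{Appendix}

From now on all coefficient vectors are multiplied by $\sqrt n$, so that the mean is $W\beta$. The positive constants $c,C$ depend only on $K$ and may change between lines. We take $c_0$ small, so that $\zeta$ is small and $\sqrt{s/n}\le\zeta$. When $G$ is fixed we write $Z=W_{-G}$, $f=f_G$ and $F=F_G$.

We use Gaussian concentration, the bound $(3/\epsilon)^k$ for an $\epsilon$-net of the unit ball of $\R^k$, and the standard tail bounds for extreme singular values of Gaussian matrices \citep{V18}. We also use three further results.
\begin{enumerate}
\item[(F1)] For complex $\rho$, let $U_\rho$ multiply Hermite polynomials of degree $k$ by $\rho^k$. If $|\arg\frac{1+\rho}{1-\rho}|\le\pi/3$, then $U_\rho$ is a contraction on $L^4$ of the standard Gaussian measure, in every dimension \citep{W79,E89}.
\item[(F2)] For an $n\times n$ standard Gaussian matrix, the $k$th smallest singular value is at most $tk/\sqrt n$ with probability at most $(Ct)^{k^2}$, where $C$ is absolute \citep{S91}. See also \citet[Theorem~1.2]{N18}.
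\item[(F3)] The Gauss--Radau rule with $L+1$ nodes is a probability measure on $[0,1]$ that has the same moments as Lebesgue measure up to order $2L$, and has mass $(L+1)^{-2}$ at zero \citep{DR84}.
\end{enumerate}

\subsection{Additional lemmas}

The first lemma is a standard stability argument for Basis Pursuit; compare \citet{W10}. It uses (A~I) and (A~II) only through the matrix $Z$.

\begin{lemma}\label{lem:stab}
Assume (A~I) and (A~II), and let $|G|\le s$. Then $f$ is a norm and $f(v)\le C\sqrt n\|v\|$. Let $\gamma$ have at most $s$ non-zero entries, and let $\gamma+\delta$ be a Basis Pursuit solution for $Z\gamma+v$ with design $Z$. Then
\[ \|\delta\|\le C\|v\|,\qquad \|\delta\|_1\le f(v)+C\sqrt s\|v\|,\qquad 0\le\|\gamma\|_1+f(v)-f(Z\gamma+v)\le C\sqrt s\|v\| . \]
\end{lemma}

\begin{proof}
By (A~I), $Z\beta=v$ has a solution with $\|\beta\|\le K\|v\|$, which bounds $f$. Next,
\begin{equation}\label{eq:basic}
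\|\gamma\|_1+\|\delta\|_1-2\sqrt s\|\delta\|\le\|\gamma+\delta\|_1=f(Z\gamma+v)\le\|\gamma\|_1+f(v).
\end{equation}
Hence (A~II) gives $\|\delta\|\le C\|v\|+2K\sqrt{s/n}\,\|\delta\|$, and the first inequality follows. The other two follow from (\ref{eq:basic}) and $\|\delta\|_1\ge f(v)$.
\end{proof}

The next proof maps the unit disc conformally onto the region in (F1). This technique is used by \citet{EI20} for polynomial inequalities on the discrete cube.

\begin{lemma}\label{lem:extra}
We have $\sum_i\lambda_i=1$ and $\sum_i|\lambda_i|\le(4e/\zeta)^D$. For every Lipschitz $\varphi:\R^n\to\R$,
\[ \Big\|\sum_i\lambda_iU_{\psi(t_i)}\varphi-\varphi\Big\|_{L^4}\le C\zeta^{5/2}\Lip(\varphi). \]
\end{lemma}

\begin{proof}
Interpolation is exact for constants, and $|\lambda_i|\le(2D/\zeta)^{D-1}/\{i!(D-1-i)!\}$. This gives the first two claims. We may now assume $\E\varphi(g)=0$ and $\Lip(\varphi)=1$, so that $\|\varphi\|_{L^4}\le C$.

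We have $\frac{1+\psi(t)}{1-\psi(t)}=(\frac{1+t}{1-t})^{2/3}$, so $\psi$ maps the open unit disc into the region in (F1). By Cauchy's formula, $U_{\psi(t)}\varphi=\sum_k\varphi_kt^k$ with $\|\varphi_k\|_{L^4}\le C$. The error $e_k=t_*^k-\sum_i\lambda_it_i^k$ vanishes for $k<D$. For $k\ge D$, the divided-difference form of the interpolation error gives
\[ e_k=H_{k-D}(t_0,\dots,t_{D-1},t_*)\prod_i(t_*-t_i), \]
where $H_l$ is the sum of all monomials of degree $l$. As $0\le t_i<t_*$, geometric series bound $H_l$ by $t_*^l\prod_i(1-t_i/t_*)^{-1}$. Thus $0\le e_k\le t_*^k$, and
\[ \Big\|\sum_i\lambda_iU_{\psi(t_i)}\varphi-U_{\psi(t_*)}\varphi\Big\|_{L^4}\le\frac{Ct_*^D}{1-t_*}\le C\zeta^{-15/2}e^{-\zeta^{-1/2}}\le C\zeta^{5/2}. \]

Finally, let $g'$ be an independent copy of $g$. Along the path $g\cos\vartheta+g'\sin\vartheta$, position and velocity are independent standard Gaussian vectors. The derivative of $\varphi$ along the path therefore has $L^4$-norm at most $3^{1/4}$. By Jensen's inequality, $\|U_{\psi(t_*)}\varphi-\varphi\|_{L^4}\le C\arccos\psi(t_*)$. This is at most $C\zeta^{5/2}$, because $1-\psi(t_*)\le2\zeta^5$.
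\end{proof}

\begin{lemma}\label{lem:V}
Assume (A~I) and (A~II). Let $V=V_{G,a,\kappa}\in\mathcal V$ and $u=W_Ga$. Then
\begin{enumerate}
\item[(i)] $\Lip(V)\le B^4\sqrt n$;
\item[(ii)] $\E V(v+\kappa g)\le f(v+u)-f(v)+C\zeta n$ for every $v$ with $\|v\|\le\sqrt n$;
\item[(iii)] $\E V(g)\ge F(u)-F(0)-C\zeta n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with the elastic net. Let $\Delta$ denote the difference between its values at two inputs. Since $\Delta y=\zeta\Delta\hat w+Z\Delta\hat\beta$ and $\langle\Delta\hat z,\Delta\hat\beta\rangle\ge0$,
\[ \zeta\big(\|\Delta\hat w\|^2+\|\Delta\hat\beta\|^2\big)\le\langle\Delta\hat w,\Delta y\rangle . \]
So the odd map $(\hat w,\hat\beta)$ is $\zeta^{-1}$-Lipschitz, and $\Lip(h)\le C\zeta^{-3/2}$. Hence $\Psi$ and $\Phi$ are Lipschitz with constant $\Lambda=C\zeta^{-3/2}(4e/\zeta)^D$. For small $\zeta$ we have $\Lambda^2\le\zeta^2B$.

By (A~I), $\|\hat w\|\le K\|\hat z+\zeta\hat\beta\|\le C(\sqrt n+\|y\|)$. Moreover,
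\begin{equation}\label{eq:en}
\langle\hat w,y\rangle=\|\hat\beta\|_1+\zeta\|\hat\beta\|^2+\zeta\|\hat w\|^2,\qquad
f(y)-C\zeta\sqrt n\|\hat w\|\le\|\hat\beta\|_1\le f(y)+C\zeta\|y\|^2 .
\end{equation}
The lower bound uses $y=Z\hat\beta+\zeta\hat w$. The upper bound compares the elastic net objective with its value at a Basis Pursuit solution, whose norm is at most $C\|y\|$ by Lemma~\ref{lem:stab}. Together with (A~II), these bounds give
\begin{equation}\label{eq:mom}
\E\|\hat w(y)\|^2+\E\|\hat\beta(y)\|^2\le Cn\qquad\text{for } y=\tau g\text{ and for }y=\tau g+u .
\end{equation}

\emph{Proof of (i).} Each $\hat\beta_j(\tau g)$ has mean zero and variance at most $\zeta^{-2}$. So the clipping centres for $z,\bar z,d,\bar d$ are at most $C\zeta^{-1/2}$ in absolute value. By (\ref{eq:mom}), the centre for $w$ has norm at most $C\sqrt n$. Thus $\Phi$ takes values in a convex set on which $\|x\|,\|w\|\le CB\sqrt n$ and all other coordinates are bounded by $CB$. On this set $\|\nabla Q\|\le CB^3\sqrt n/\zeta$. By (\ref{eq:polar}), $\Lip(V)\le CB^3\Lambda\sqrt n/\zeta\le B^4\sqrt n$.

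\emph{Proof of (ii).} Take any $m$ with $\|x\|\le10\sqrt n$. Then
\[ f(x)\le\tfrac12\big(\|d\|^2+\|\bar d\|^2\big)+C\sqrt n\|R_1\|. \]
Let $\beta$ be a Basis Pursuit solution for $x+u$, so that $\|\beta\|\le C\sqrt n$. Since $(|z_j|-1)_+\le|(R_3)_j|$,
\[ \langle w,x+u\rangle=\langle z+R_2,\beta\rangle\le f(x+u)+C\sqrt n\big(\|R_2\|+\|R_3\|\big). \]
Using $C\sqrt n\,t\le t^2/\zeta+C^2\zeta n$, we obtain $Q(m)\le f(x+u)-f(x)+C\zeta n$. Apply this to $m(v)$ in (\ref{eq:unbiased}). Its $x$-block is within $\E(2\|g\|-9\sqrt n)_+\le C$ of $v$, and $\sqrt n\le\zeta n$. This proves (ii).

\emph{Proof of (iii).} Now let $v=\tau g$ be random. By (\ref{eq:unbiased}), $\E V(g)=\E Q(m(v))$. First consider the exact arguments $m=(v,h(v))$. For these,
\[ R_1=-\zeta\hat w(v),\qquad R_2=\zeta\hat\beta(v+u),\qquad R_3=\zeta\mathbf 1,\qquad \tfrac12(d_j^2+\bar d_j^2)\le|\hat\beta_j(v)|+\zeta . \]
So (\ref{eq:en}) and (\ref{eq:mom}) yield
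\begin{equation}\label{eq:tight}
\E\|R_i\|^2\le C\zeta^2n,\qquad
\E\big[\langle w,x+u\rangle-\tfrac12(\|d\|^2+\|\bar d\|^2)\big]\ge\E[f(v+u)-f(v)]-C\zeta n .
\end{equation}

We show that (\ref{eq:tight}) persists for $m=m(v)$. Let $y=v+2\kappa g'$ with $g'$ independent of $g$. The semigroup property gives $\E[\Psi(y)\mid g]=\sum_i\lambda_iU_{\psi(t_i)}h_\tau(g)$. By Lemma~\ref{lem:extra}, each coordinate is within $C\zeta$ of $h_j(v)$ in $L^4$. The clipping centre of $\Psi_j(y)$ is its mean, and $(|t|-B)_+\le t^2/B$. Clipping therefore changes it by at most $C\Lambda^2/B\le C\zeta$ in $L^4$. The $x$-block satisfies $\E\|x-v\|^2\le\E(2\|g\|-10\sqrt n)_+^2\le C$.

So each block of $m(v)-(v,h(v))$ has expected squared norm at most $C\zeta^2n$. The products are controlled as well. By the Cauchy--Schwarz inequality, the change in $d\circ\bar d$ has expected squared norm at most
\[ C\zeta^2\sum_j\big(\|d_j\|_{L^4}^2+\|\bar d_j\|_{L^4}^2+\zeta^2\big)\le C\zeta^2n, \]
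where $d,\bar d$ are the exact arguments. Here we used $|\bar d_j|\le d_j$ and $\sum_j\E d_j^4\le Cn$, which follows from (\ref{eq:mom}). The same bound holds for $z\circ z$ and $\bar z\circ\bar z$, whose exact factors are bounded. Hence (\ref{eq:tight}) holds for $m(v)$, with a larger $C$.

Finally, $\E[f(\tau g+u)-f(\tau g)]=\tau\{F(u/\tau)-F(0)\}\ge F(u)-F(0)$ by convexity.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gauss}}

Write $W=\Gamma\Sigma^{1/2}/\sqrt n$ with $\Gamma$ standard Gaussian. For small $c_0$ we have $\sqrt{p-s}-\sqrt n\ge c\sqrt n$. The singular value bounds and a union bound over $G$ give (A~I). They also show that every set of $k=\lceil c'n\rceil$ columns has smallest singular value at least $c$, for a small constant $c'$. Split $\delta=\delta'+\delta''$, where $\delta'$ holds the $k$ entries of largest absolute value. Then $\|\delta''\|\le\|\delta\|_1/\sqrt k$ and $c\|\delta'\|\le\|W\delta\|+C\|\delta''\|$. This gives (A~II).

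For (A~III), fix $G$ and condition on a matrix $Z$ that satisfies the bounds in (A~I) and (A~II). Let $\beta$ be a Basis Pursuit solution for $g$. For any $t>0$,
\[ \|g\|^2=\langle Z^Tg,\beta\rangle\le tf(g)+C\|g\|\,\big\|(|Z^Tg|-t)_+\big\| . \]
For a large constant $t$, the last term has expectation at most $n/2$. Hence $F(0)\ge cn$.

Fix $\|a\|\le\sqrt n$. Given $Z$, the vector $W_Ga$ has the form $y_0+\varrho g'$, with $y_0$ fixed, $g'$ standard Gaussian and $\|a\|^2/(Kn)\le\varrho^2\le K$. As $f$ is even and convex,
\[ \E[F(W_Ga)\mid Z]=\E f\big(y_0+\sqrt{1+\varrho^2}\,g\big)\ge\sqrt{1+\varrho^2}\,F(0)\ge F(0)+c\|a\|^2 . \]
The variable $F(W_Ga)$ is a $C\sqrt n$-Lipschitz function of $g'$. It falls more than $\zeta n/2$ below its mean with probability at most $\exp(-c\zeta^2n)$. Take a union bound over all $G$ and over a $c\zeta\sqrt n$-net of vectors $a$. The number of events is at most $\exp\{Cs\log(n/s)\}$, and $s\log(n/s)=n\zeta^{-10}\exp(-\zeta^{-10})$. So the total probability is at most $\exp(-c\zeta^2n/2)\to0$. Under (A~I) the map $a\mapsto F(W_Ga)$ is $C\sqrt n$-Lipschitz, which extends the bound from the net to the ball. \qed

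\subsection{Proof of Theorem~\ref{th:upper}}

Lemma~\ref{lem:stab} with $G=\emptyset$ and $v=0$ shows that $\beta^*$ is minimal. Rescale so that the true noise level is one. Counting the checks gives $r^2\le Cs\log(n/s)$. Hence
\begin{equation}\label{eq:small}
B^4r/\sqrt n\le C\zeta^{-5}\exp\big(4\zeta^{-9}-\zeta^{-10}/2\big)\le\zeta .
\end{equation}
We work on the event that $(\beta^*,1)$ is accepted. For this pair $\tilde Y=\varepsilon$, $v=0$ and $\kappa_0=1$. Let $(\beta,\sigma)$ be any accepted pair with $\beta$ minimal, and let $\gamma,\varsigma,v,\kappa_0,\tilde Y$ now refer to it.

\emph{Step 1: the two residual vectors are close.} Let $T$ be a set of size $2s$ containing the supports of $\gamma$ and $\beta^*$. The choice of $\gamma$ implies $\|P_TW\beta-W\gamma\|\le\|P_TW\beta-W\beta^*\|$. Applying (\ref{eq:check1}) to both pairs gives
\[ \|\varsigma\tilde Y-\varepsilon\|=\|W(\gamma-\beta^*)\|\le2\|P_TW(\beta-\beta^*)\|\le2r(1+\varsigma). \]
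Both $\|g\|$ and $\|v+\kappa_0g\|$ have second moment $n$ and variance at most one. By (\ref{eq:check2}) for the norm, $\|\varepsilon\|$ and $\|\tilde Y\|$ are therefore within $r+1$ of $\sqrt n$. So $|\varsigma-1|\sqrt n\le Cr(1+\varsigma)$. As $r/\sqrt n$ is small, we conclude that
\begin{equation}\label{eq:close}
\varsigma\le2,\qquad\|\tilde Y-\varepsilon\|\le Cr,\qquad\|\gamma-\beta^*\|\le Cr .
\end{equation}
The last bound uses (A~II) for a vector with at most $2s$ non-zero entries.

\emph{Step 2: shifts of $v$ are expensive.} We claim that for $|G|=s$ and $\|a\|\le\sqrt n$,
\begin{equation}\label{eq:curv}
f(v+W_Ga)-f(v)\ge\|a\|^2/K-C\zeta n .
\end{equation}
Both sides are $C\sqrt n$-Lipschitz in $a$, so we may take $a$ in the net. Put $u=W_Ga$. By (A~III) it suffices to show $f(v+u)-f(v)\ge F(u)-F(0)-C\zeta n$.

If $\kappa_0^2>1-\zeta^2$, then $\|v\|\le\zeta\sqrt n$. In this case $f(v+u)-f(v)\ge f(u)-C\zeta n$, and $f(u)\ge F(u)-F(0)$ by the triangle inequality.

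Otherwise round $\kappa_0$ down to a grid value $\kappa$, and let $V=V_{G,a,\kappa}$. Combine (\ref{eq:check2}) for both pairs with (\ref{eq:close}) and $|\kappa-\kappa_0|\sqrt n\le r$. This gives
\[ |\E V(v+\kappa g)-\E V(g)|\le Cr\Lip(V)\le C\zeta n, \]
by Lemma~\ref{lem:V}(i) and (\ref{eq:small}). Parts (ii) and (iii) of that lemma complete the proof of (\ref{eq:curv}).

\emph{Step 3: conclusion.} Let $\delta=(\beta-\gamma)/\varsigma$, so that $W\delta=v$. Since $\beta$ is minimal, Lemma~\ref{lem:stab} for the full design gives $\|\delta\|_1\le f_\emptyset(v)+C\sqrt{sn}$. For every $G$ of size $s$ it follows that
\[ f_G(v-W_G\delta_G)\le\|\delta\|_1\le f_G(v)+C\zeta n . \]
By convexity, $f_G(v-tW_G\delta_G)\le f_G(v)+C\zeta n$ for all $t\in[0,1]$. Comparison with (\ref{eq:curv}) yields $\min(\|\delta_G\|^2,n)\le C\zeta n$. As $\zeta$ is small, $\|\delta_G\|\le C\sqrt{\zeta n}$. By (\ref{eq:small}) and (\ref{eq:close}), $\|\beta_G-\beta^*_G\|\le C\sqrt{\zeta n}$. Smaller groups are contained in groups of size $s$. Dividing by $\sqrt n$ returns to the original scale. \qed

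\subsection{Proof of Theorem~\ref{th:lower}}

Rescale so that $\sigma^2=2$, and let $n$ be large. Put
\[ \ell=\log n,\qquad\theta=\ell^{-7},\qquad s=\lfloor n\ell^{-30}\rfloor,\qquad k=\lceil n\ell^{-9/4}\rceil,\qquad\eta=\ell^{-5/2}. \]
Let $\gamma=\beta^*_{-G}$, $a_0=\beta^*_G-b$ and $\mu_0=Z\gamma+W_Ga_0=W\beta^*-W_Gb$. Then $\|a_0\|\le2\theta\sqrt n$.

With probability tending to one, (A~I) and (A~II) hold. So does the following property, by (F2) and a union bound over at most $2^p$ sets of columns:
\begin{equation}\label{eq:sv}
\text{every $n\times n$ submatrix of $W$ has at most $k$ singular values below $ck/n$.}
\end{equation}

Almost surely, each facet of the convex hull of the points $\pm Z_j$ contains exactly $n$ of them. We identify a facet with a set $S$ of $n$ indices together with their signs. Let $Z_S$ be the matrix of signed columns, define $w_S$ by $Z_S^Tw_S=\mathbf 1$, and put $z=Z^Tw_S$. Then $z_j$ is the sign of $j$ for $j\in S$, and $|z_j|<1$ otherwise. The cones $Z_S\R_+^n$ tile $\R^n$. On the cone of $S$, the vector $w_S$ is a subgradient of $f$, and the Basis Pursuit solution for $Z_Sx$ with design $Z$ has entries $z_jx_j$, $j\in S$.

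Representing $\mu_0+g$ in this way and adding unit noise would reproduce the law of $Y-W_Gb$ exactly. But the representation need not remain minimal once the variables in $G$ are available. We will replace it by one with many more zero coordinates, almost without changing the law of $Y$. These zeros make it minimal for the full design.

Let $N_S=\{j\notin S\cup G:|z_j|>1-\eta\}$. Call $S$ \emph{regular} if $|N_S|\le k$ and $\|W_G^Tw_S\|\le C_1\theta\sqrt n$.

\begin{lemma}\label{lem:reg}
For a suitable constant $C_1$, the facet whose cone contains $\mu=\mu_0+g$ is regular with probability tending to one, jointly over $W$ and $g$.
\end{lemma}

\begin{proof}
\emph{The set $N_S$.} Let $j$ lie outside $G$ and outside the support of $\beta^*$. Then $\mu$ is a function of $g$ and the other columns. Let $w^{(j)}$ be the vector $w_S$ computed for $\mu$ after deleting column $j$. If $j\notin S$, then $w^{(j)}=w_S$, and (A~I) implies $\|w_S\|\ge c\sqrt n$. Given $g$ and the other columns, $\langle Z_j,w^{(j)}\rangle$ is Gaussian with variance at least $\|w^{(j)}\|^2/(Kn)$. So the probability that $j\in N_S$ and (A~I) holds is at most $C\eta$. Since $s+C\eta n=o(k)$, Markov's inequality gives $|N_S|\le k$ with probability tending to one.

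\emph{The vector $W_G^Tw_S$.} We first show that, with probability tending to one,
\begin{equation}\label{eq:flat}
\sup_{\|a\|\le3\theta\sqrt n}|f(g+W_Ga)-f(g)|\le C\theta^2n .
\end{equation}
For a large constant $C'$, define
\[ \chi(a)=\min_{\|\beta\|\le C'\sqrt n}\big\{\|\beta\|_1+C'\sqrt n\,\|g+W_Ga-Z\beta\|\big\}. \]
If (A~I) and (A~II) hold and $\|g\|\le2\sqrt n$, then Lemma~\ref{lem:stab} shows that $\chi(a)=f(g+W_Ga)$ for all $a$ in (\ref{eq:flat}). For each such $a$, $\chi(a)$ is a $C\sqrt n$-Lipschitz function of the standard Gaussian pair $(\Gamma,g)$. Its mean is convex and even in $a$, so $\E\chi(a)\ge\E\chi(0)$.

For the reverse inequality, fix $a$ and put $y=g+W_Ga$. Let $\omega^2$ be the variance of $y_1$, and let $\Delta$ be the vector of covariances between $y_1$ and the first row of $\sqrt nZ$. Then $1\le\omega^2\le1+C\theta^2$ and $\|\Delta\|\le C\theta$. Regression on $y$ gives
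\[ Z=Z'+\frac{y\Delta^T}{\omega^2\sqrt n}, \]
with $Z'$ independent of $y$. Let $\beta'$ be the almost surely unique Basis Pursuit solution of $Z'\beta'=y$. By the symmetry $y\mapsto-y$, we have $\Delta^T\beta'\ge0$ with probability at least $1/2$. On that event $Z\beta'=ty$ for some $t\ge1$, so $f(y)\le\|\beta'\|_1$.

Let $\Sigma_0$ be the covariance of the variables outside $G$. The pair $(Z',y)$ has the law of $(ZA,\omega g)$, where
\[ A=\Sigma_0^{-1/2}\big(I-\omega^{-2}\Sigma_0^{-1/2}\Delta\Delta^T\Sigma_0^{-1/2}\big)^{1/2}\Sigma_0^{1/2},\qquad\|A^{-1}-I\|\le C\theta^2 . \]
If $\beta$ is the Basis Pursuit solution for $(Z,g)$, then $\omega A^{-1}\beta$ is feasible for $(ZA,\omega g)$. By Lemma~\ref{lem:stab} and concentration of $\chi(0)$, its $\ell_1$-norm is at most $\E\chi(0)+C\theta^2n$ with probability tending to one. The same bound therefore holds for $\|\beta'\|_1$. Thus $\chi(a)\le\E\chi(0)+C\theta^2n$ with probability at least $1/3$. Concentration now gives $\E\chi(a)\le\E\chi(0)+C\theta^2n$.

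A $1$-net of the ball in (\ref{eq:flat}) has at most $\exp(n\ell^{-29})$ points. At each point, $|\chi(a)-\E\chi(a)|>\theta^2n$ has probability at most $2\exp(-cn\ell^{-28})$. A union bound and Lipschitz continuity in $a$ prove (\ref{eq:flat}).

Now take any $a$ with $\|a\|=\theta\sqrt n$. By the subgradient inequality, Lemma~\ref{lem:stab} and (\ref{eq:flat}),
\begin{align*}
\langle w_S,W_Ga\rangle&\le f(\mu+W_Ga)-f(\mu)\\
&\le f\big(g+W_G(a_0+a)\big)-f(g+W_Ga_0)+C\sqrt{sn}\ \le\ C\theta^2n .
\end{align*}
Hence $\|W_G^Tw_S\|\le C\theta\sqrt n$.
\end{proof}

From now on fix a design that satisfies (A~I), (A~II) and (\ref{eq:sv}), and for which the irregular cones have $N(\mu_0,I)$-measure $o(1)$. By Lemma~\ref{lem:reg} and Markov's inequality, such designs have probability tending to one, with a non-random $o(1)$ term.

Let $L=\lceil\ell\rceil$. Let $\nu$ be the sum of the rule in (F3) and Lebesgue measure on $(1,\infty)$, and write $\nu_0=\nu(\{0\})=(L+1)^{-2}$. With $\phi_t$ the density of $N(0,tI_n)$, define
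\[ I^t(S,y)=|\det Z_S|\int\phi_t(Z_Sx-y)\,\nu^{\otimes n}(dx). \]
Let $I^t_0(S,y)$ be the same expression with Lebesgue measure on $\R_+^n$. It is the $N(y,tI)$-measure of the cone of $S$, so $\sum_SI^t_0(S,y)=1$.

Quadrature is a known way to approximate Gaussian mixtures on the line \citep{WY20}. The point of the next lemma is that the error grows with the number of columns, and not with the number of cones.

\begin{lemma}\label{lem:quad}
For $t\in\{1/2,1\}$, we have $\sup_y\sum_S|I^t(S,y)-I^t_0(S,y)|\le Cn^{-1/3}$.
\end{lemma}

\begin{proof}
Let $\varphi(x)=\exp(b_1x-b_2x^2)$ with $b_1\in\R$ and $0\le b_2\le C$. By Cauchy's estimate on the circle of radius two, its $i$th Taylor coefficient is at most $C2^{-i}e^{2|b_1|}$ in absolute value. Also $e^{2|b_1|}\le C\{\varphi(x+2)+\varphi(x-3)\}$ for $x\in[0,1]$. So (F3) gives
\begin{equation}\label{eq:oned}
\Big|\int\varphi\,d\nu-\int_0^\infty\varphi\,dx\Big|\le C4^{-L}e^{2|b_1|}\le\epsilon\int_0^\infty\{\varphi(x+2)+\varphi(x-3)\}\,dx,
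\end{equation}
where $\epsilon=C4^{-L}$.

Number the columns of $Z$ from $1$ to $q=p-|G|$. Let $I_j^t(S,y)$ be the integral in which the coordinates belonging to columns $1,\dots,j$ use $\nu$ and the others use Lebesgue measure. If $j\notin S$, then $I_j^t(S,y)=I_{j-1}^t(S,y)$. If $j\in S$, the integrand, as a function of $x_j$, is a positive multiple of some $\varphi$ as above. A shift of $x_j$ is a shift of $y$ along $\pm Z_j$. In both cases, (\ref{eq:oned}) yields
\[ |I^t_j(S,y)-I^t_{j-1}(S,y)|\le\epsilon\sum_{i\in\{\pm2,\pm3\}}I^t_{j-1}(S,y+iZ_j). \]
Sum over $S$. By induction, $\sup_y\sum_SI_j^t(S,y)\le(1+4\epsilon)^j$. The total change over all $q$ steps is thus at most $(1+4\epsilon)^q-1$. This is at most $Cn^{-1/3}$, because $\log4>4/3$.
\end{proof}

Draw $(S,x)$ from the probability measure $\pi$ proportional to
\[ |\det Z_S|\,\phi_1(Z_Sx-\mu_0)\,\nu^{\otimes n}(dx). \]
Define $\beta$ by $\beta_G=b$, by $\beta_j=z_jx_j$ on $S$, and by zero elsewhere. Add independent noise $g$. Completing the square shows that $Z_Sx+g=W\beta+g-W_Gb$ has density
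\[ y\mapsto\phi_2(y-\mu_0)\,\frac{\sum_SI^{1/2}\big(S,(y+\mu_0)/2\big)}{\sum_SI^1(S,\mu_0)}=\phi_2(y-\mu_0)\,\{1+O(n^{-1/3})\}, \]
uniformly in $y$. So the mixture is within $o(1)$ of $\PP_{\beta^*,\sqrt2}$ in total variation.

Since $\sqrt2+1<3$, the triangle inequality then shows that
\[ \mathcal E=\{\|Z_Sx-\mu_0\|\le3\sqrt n\} \]
has $\pi$-probability $1-o(1)$. By Lemma~\ref{lem:quad}, $S$ is also regular with $\pi$-probability $1-o(1)$. It remains to show that $\beta$ is the unique Basis Pursuit solution for its mean with $\pi$-probability $1-o(1)$. Conditioning $\pi$ on that event changes the mixture by $o(1)$, and so proves the theorem.

Let $J=\{j\in S:x_j=0\}$. By (A~II), there is a constant $c_1>0$ such that $\|\delta\|_1\ge6c_1\sqrt n$ for all unit vectors $\delta$ with $W\delta=0$.

\begin{lemma}\label{lem:zeros}
Let $M=\lfloor c_2\nu_0n\rfloor$ for a small constant $c_2>0$. For every facet $S$ and every $H\subseteq S$ with $|H|\ge c_1^2n$,
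\[ \pi\big(\mathcal E\cap\{|J\cap H|<M\}\,\big|\,S\big)\le e^{-M}. \]
\end{lemma}

\begin{proof}
Call the event $\mathcal B$, and let $x\in\mathcal B$. Lemma~\ref{lem:stab} gives $\|\beta_{-G}-\gamma\|\le C\sqrt n$, and (A~I) gives $\|Z^T(Z_Sx-\mu_0)\|\le C\sqrt n$. Since $s+M=o(n)$, there is a constant $C_2\ge1$ such that at least $c_1^2n/2$ indices $j\in H$ satisfy
\[ 0<x_j\le C_2,\qquad|\langle Z_j,Z_Sx-\mu_0\rangle|\le C_2 . \]
Let $I$ be any set of $M$ such indices, and obtain $x^I$ from $x$ by setting these coordinates to zero. Expanding the square gives $\phi_1(Z_Sx-\mu_0)\le e^{CM}\phi_1(Z_Sx^I-\mu_0)$. The vector $x^I$ has fewer than $2M$ zeros in $H$.

Sum over $I$ and integrate. Replacing integration over $x_I\in(0,C_2]^I$ by the atom at $x_I=0$ costs a factor of at most $(C_2/\nu_0)^M$. Therefore
\[ \binom{\lceil c_1^2n/2\rceil}{M}\pi(\mathcal B\mid S)\le\Big(\frac C{\nu_0}\Big)^M\sum_{I\subseteq H,\,|I|=M}\pi\big(I\subseteq J,\ |J\cap H|<2M\,\big|\,S\big)\le\Big(\frac{4C}{\nu_0}\Big)^M . \]
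Hence $\pi(\mathcal B\mid S)\le\{CM/(\nu_0n)\}^M$, which is at most $e^{-M}$ for small $c_2$.
\end{proof}

Fix a regular facet $S$. Suppose that $\beta$ is not the unique Basis Pursuit solution for its mean. Then there are a unit vector $\delta$ with $W\delta=0$ and a $t>0$ such that $\|\beta+t\delta\|_1\le\|\beta\|_1$. From $\langle w_S,W\delta\rangle=0$ and regularity, we get $|\langle z,\delta_{-G}\rangle|\le C_1\theta\sqrt n$. Coordinate by coordinate,
\[ 0\ge\frac{\|\beta+t\delta\|_1-\|\beta\|_1}{t}\ge\langle z,\delta_{-G}\rangle-\|\delta_G\|_1+\sum_{j\notin G:\,\beta_j=0}\big(|\delta_j|-z_j\delta_j\big). \]
As $\|\delta_G\|_1\le\sqrt s\le\theta\sqrt n$, this implies
\begin{equation}\label{eq:cheap}
\sum_{j\notin G:\,\beta_j=0}\big(|\delta_j|-z_j\delta_j\big)\le C\theta\sqrt n .
\end{equation}
All terms of the sum are non-negative. We show that, with high probability, no such $\delta$ exists.

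\emph{Step 1: $\delta_S$ is close to a small net.} By (\ref{eq:cheap}), the coordinates of $\delta$ outside $S\cup N_S\cup G$ have $\ell_1$-norm at most $C\theta\sqrt n/\eta$. Let $T$ consist of $N_S$, $G$ and the $k$ largest of these coordinates in absolute value. Let $R$ be the complement of $S\cup T$. Then $|T|\le3k$ and
\[ \|\delta_R\|\le\frac{C\theta\sqrt n}{\eta\sqrt k}\le C\ell^{-27/8}. \]
Let $W_S$ be the matrix of unsigned columns in $S$. Let $W_S^+$ be its pseudoinverse after discarding the singular values below $ck/n$. Since $W\delta=0$,
\[ \delta_S=(I-W_S^+W_S)\delta_S-W_S^+W_T\delta_T-W_S^+W_R\delta_R . \]
By (\ref{eq:sv}), the first two terms lie in a subspace of dimension at most $4k$ that depends only on $S$ and $T$. The last term has norm at most $C(n/k)\|\delta_R\|\le C\ell^{-9/8}$.

Take an $\ell^{-9/8}$-net of the unit ball of each such subspace, and let $\mathcal N_S$ be the union of these nets over all $|T|\le3k$. This set does not depend on $x$, and $|\mathcal N_S|\le\exp(Ck\log\ell)$. Some $\delta'\in\mathcal N_S$ satisfies $\|\delta_S-\delta'\|\le C\ell^{-9/8}$.

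\emph{Step 2: many coordinates point against the signs.} The $\ell_1$-norm of $\delta$ outside $S$ is at most $\sqrt{2k}+C\theta\sqrt n/\eta=o(\sqrt n)$. Hence
\[ \|\delta'\|_1\ge\{6c_1-o(1)\}\sqrt n,\qquad\sum_{j\in S}z_j\delta'_j=o(\sqrt n). \]
The negative terms of the last sum therefore total at least $2c_1\sqrt n$ in absolute value. Put
\[ H(\delta')=\{j\in S:z_j\delta_j'\le-c_1/\sqrt n\}. \]
Indices outside this set contribute at most $c_1\sqrt n$ to that total, and $\|\delta'\|\le1$. By the Cauchy--Schwarz inequality, $|H(\delta')|\ge c_1^2n$.

\emph{Step 3: the zeros block all such directions.} Apply Lemma~\ref{lem:zeros} to every set $H(\delta')$, $\delta'\in\mathcal N_S$, of size at least $c_1^2n$. Since $M$ is of order $n\ell^{-2}$, we have $|\mathcal N_S|e^{-M}\to0$, uniformly in $S$. So on $\mathcal E$, outside an event of conditional probability $o(1)$, each of these sets contains at least $M$ elements of $J$. Let $I$ consist of $M$ such elements for the $\delta'$ of Step~1. Then
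\[ \sum_{j\in I}\big(|\delta_j|-z_j\delta_j\big)\ge-\sum_{j\in I}z_j\delta_j\ge\frac{c_1M}{\sqrt n}-C\ell^{-9/8}\sqrt M\ge c\,\ell^{-2}\sqrt n . \]
This contradicts (\ref{eq:cheap}), because $\theta=\ell^{-7}$. Averaging over regular $S$ shows that $\beta$ is the unique Basis Pursuit solution for its mean with $\pi$-probability $1-o(1)$. \qed

\end{document}
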